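\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\tilde{\bm v}}
\newcommand{\tz}{\tilde{\bm z}}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\hv}{\hat{\bm v}^{\calB}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Observer Design for Visual-Inertial Odometry from Optical-Flow Inequalities with Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
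\maketitle

\begin{abstract}
Recent observers for optical flow-based visual-inertial odometry (VIO) turn images into linear equations for the velocity, and converge almost globally when these equations are persistently exciting. We design a hybrid cascade that needs only convex constraints on the velocity, such as the sign of the flow across an edge. Suppose that, in every time window of some fixed length, each constant velocity offset violates a constraint in proportion to its size. With exact measurements, the velocity, gravity and attitude errors then converge exponentially from every initial condition, up to yaw if there is no magnetometer. This condition is strictly weaker than persistent excitation, and its constants need not be known. It is necessary and sufficient for recovering the velocity from these readings with an error proportional to the accelerometer and camera errors. We also show that, for a bounded velocity with persistently exciting direction, exact one-bit readings from uniformly oriented edges, arriving at any positive Poisson rate, give almost sure global convergence under a scheduled gain. The gyroscope is assumed exact throughout.
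\end{abstract}

\section{Introduction}
A monocular camera and an inertial measurement unit (IMU) allow a vehicle to navigate without satellite signals. The IMU supplies metric information but drifts, and the camera limits the drift but does not see scale. Visual-inertial odometry (VIO) combines the two, usually by Kalman filtering \cite{msckf} or by optimization over a sliding window \cite{vins}. Nonlinear observers offer a third approach, whose main attraction is a proof of convergence from poor initial estimates.

Such observers fall into two groups. Those of the first group estimate the positions or ranges of tracked landmarks \cite{yi,boughellaba}. Those of the second use optical flow to constrain the velocity and never estimate depth. Bouazza, Berkane, Hua and Hamel \cite{source} feed the velocity direction to a Riccati observer for velocity and gravity, followed by a complementary attitude filter. Their Theorem~1 states that the cascade is almost globally asymptotically stable if the inertial velocity direction is persistently exciting. Abi et al.\ \cite{abi} and Bouazza, Berkane and Hamel \cite{followup} replace the direction by one linear equation per flow vector. The former also estimate IMU biases, with a local guarantee. The latter prove that their excitation condition is equivalent to uniform observability of the linear error system. In all three works, the camera must supply linear equations for the velocity, and the attitude guarantee is at best almost global.

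At an edge, however, only the component of the flow normal to the edge is visible. If the depth is unknown, a nonzero reading of this component, with rotation removed, gives no equation for the velocity. It gives an inequality, because depth is positive. This observation is classical in egomotion estimation \cite{horn,fermuller}. Normal flow has also been fused with an IMU when depth is available \cite{lu}. In control theory, binary outputs have been treated by moving horizon and set-membership methods \cite{battistelli,casini}. We know of no globally convergent VIO observer driven by these inequalities alone.

This paper gives such an observer. It accepts any finite family of convex constraints on the velocity, so that velocity directions, flow vectors and normal-flow signs are handled alike, in continuous time or at isolated frames. It improves \cite[Theorem~1]{source} and \cite[Theorem~1]{followup} in three respects.
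\begin{itemize}
\item With exact readings, the whole cascade converges \emph{globally and exponentially}, under an excitation condition strictly weaker than theirs (Theorem~\ref{thm:main}, Proposition~\ref{prop:camera}). No bound on the linear or angular velocity is needed, and the tuning does not depend on the excitation.
\item That condition is \emph{necessary for every estimator} that uses the same readings and has a velocity error proportional to the accelerometer and camera errors. For readings of finite resolution, the worst asymptotic velocity error under vanishing sensor errors is optimal within a factor of four (Theorem~\ref{thm:sharp}).
\item For the bounded, persistently exciting motions of \cite{source}, \emph{isolated bits suffice}. Exact signs from uniformly oriented edges, arriving at any positive Poisson rate, give almost sure global convergence when the gain follows a fixed schedule (Theorem~\ref{thm:bits}).
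\end{itemize}

The design borrows projection onto violated constraints from convex feasibility \cite{motzkin,bauschke}, a dynamic threshold from event-triggered and quantized control \cite{girard,brockett}, and a monitored gain search from switching adaptive control \cite{fu}. Using hybrid updates to avoid the topological obstruction on $\SO(3)$ is also well known \cite{bhat,berkane}. The new step is a threshold that accumulates the lengths of past projections. It bounds the estimation error, and each increase of its square is offset by the decrease of the squared error in the same projection. This gives a quadratic Lyapunov function with no Riccati equation.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the problem and the excitation condition. Section~\ref{sec:observer} contains the observer, its analysis and the converse result. Section~\ref{sec:flow} derives the constraints from optical flow and proves the one-bit result. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

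\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\R_+=[0,\infty)$, and $\mathrm S^2$ for the unit sphere of $\R^3$. The matrix $u^\times$ represents the cross product with $u$, and $\pi_u=I_3-uu^\top/|u|^2$ for $u\ne0$. For $P,Q\in\SO(3)$, the rotation angle of $PQ^\top$ is $\angle(P,Q)\in[0,\pi]$. This is the bi-invariant geodesic distance on $\SO(3)$.

\subsection{Relevant facts on projections and excitation}
Let $K\subset\R^3$ be nonempty, closed and convex. The function $\dist(\cdot,K)$ is convex and $1$-Lipschitz, and the nearest point $\Pi_Ku$ satisfies
\begin{equation}\label{eq:proj}
\langle \Pi_Ku-u,\ \Pi_Ku-x\rangle\le0\quad\text{for all }x\in K.
\end{equation}
A function $f$ is upper semicontinuous if all sets $\{f\ge c\}$ are closed. Infima and finite maxima preserve this property.

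The condition imposed in \cite{source} on the inertial velocity $\bm v$ is that, for some $\bar\delta,\bar\mu>0$,
\begin{equation}\label{eq:PE}
\frac1{\bar\delta}\int_t^{t+\bar\delta}\pi_{\bm v(s)}\,ds\ge\bar\mu I_3\quad\text{for all }t\ge0.
\end{equation}
Whenever we assume \eqref{eq:PE}, it is understood that $\bm v\ne0$ almost everywhere.

\section{Problem Description}\label{sec:problem}
A calibrated camera and an IMU share a body frame $\{\calB\}$. Its attitude $R\in\SO(3)$, inertial position $\bm\xi$ and inertial velocity $\bm v$ obey
\begin{equation}\label{eq:kin}
\dot R=R\bm\omega^\times,\quad \dot{\bm\xi}=\bm v,\quad \dot{\bm v}=R\bm a+\bm g-\bm n_a .
\end{equation}
Here $\bm\omega$ and $\bm a$ are the IMU readings, $\bm n_a$ is the accelerometer error in inertial axes, and $\bm g\neq0$ is the known constant gravity. The signals $\bm\omega,\bm a,\bm n_a$ are locally integrable. Put $\bm v^\calB=R^\top\bm v$ and $\bm g^\calB=R^\top\bm g$. An optional magnetometer reads $\bm m^\calB=R^\top\bm m$, where the known constant vector $\bm m$ is not collinear with $\bm g$.

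At time $t$ the camera reports a finite nonempty family $\calK(t)$ of nonempty closed convex sets, each meant to contain $\bm v^\calB(t)$. If there is no image, $\calK(t)=\{\R^3\}$. Define the residual
\[
r(t,u):=\max_{K\in\calK(t)}\dist(u,K).
\]

\begin{assumption}\label{ass}
For each $u$, the function $r(\cdot,u)$ is upper semicontinuous. For some $\nu\ge0$ and all $t\geq0$, one has $|\bm n_a(t)|\le\nu$ and $r(t,\bm v^\calB(t))\le\nu$.
\end{assumption}

The observer does not know $\nu$. We call the readings \emph{exact} if $\nu=0$. The residual produced by an inertial velocity offset $w\in\R^3$ is
\[
d(t,w):=r\big(t,\bm v^\calB(t)+R(t)^\top w\big).
\]
It is convex and $1$-Lipschitz in $w$. For exact readings $d(t,0)=0$, and therefore
\begin{equation}\label{eq:convex}
d(t,\lambda w)\le\lambda\, d(t,w),\qquad 0\le\lambda\le1.
\end{equation}

\begin{definition}[Excitation and resolution]
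Let $\delta>0$, $\mu\in(0,1]$ and $\rho\ge0$. An interval $J\subset\R_+$ is \emph{$(\mu,\rho)$-exciting} if
\begin{equation}\label{eq:exc}
\sup_{s\in J}d(s,w)\ge\mu(|w|-\rho)\quad\text{for all }w\in\R^3 .
\end{equation}
Condition $\Ex(\delta,\mu,\rho)$ holds if $[t,t+\delta]$ is $(\mu,\rho)$-exciting for every $t\ge0$. The \emph{resolution} $\rho^\star\in[0,\infty]$ is the infimum of those $\rho$ for which $\Ex(\delta,\mu,\rho)$ holds with some $\delta,\mu$.
\end{definition}

In words, every constant offset larger than $\rho$ must be contradicted at least once in each window. A single instant is enough, and that instant may depend on the offset.

\section{Proposed observer design}\label{sec:observer}
We keep the cascade structure and the auxiliary gravity state of \cite{source}, and change the corrections in both stages.

\subsection{Body-frame velocity and gravity estimation}
The states are estimates $\hv,\bm z$ of $\bm v^\calB,\bm g^\calB$, a threshold $\eps$ and a time constant $\theta$. Choose any $\gamma>0$, any initial threshold $\eps_0>0$ and any integer $\theta_0\ge1$. While $r(t,\hv)<\eps$, the observer integrates
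\begin{equation}\label{eq:flow}
\begin{gathered}
\dot{\hat{\bm v}}^\calB=-\bm\omega^\times\hv+\bm a+\bm z,\\
\dot{\bm z}=-\bm\omega^\times\bm z,\qquad \dot\eps=-\gamma\eps .
\end{gathered}
\end{equation}
When $r(t,\hv)\ge\eps$, it selects a set $K\in\calK(t)$ farthest from $\hv$, computes $\bm\sigma=\Pi_K\hv-\hv$, and makes the \emph{correction}
\begin{equation}\label{eq:jump}
\begin{gathered}
(\hv)^+=\hv+\bm\sigma,\qquad \bm z^+=\bm z+\bm\sigma/\theta,\\
\eps^+=\eps+|\bm\sigma| .
\end{gathered}
\end{equation}
This is repeated at the same instant until $r(t,\hv)<\eps$. Note that $|\bm\sigma|\ge\eps$ in every correction.

The time constant equals $\theta_k$ on the \emph{epoch} $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}=t_k+\theta_k^2$. After any corrections at $t_{k+1}$, we set
\begin{equation}\label{eq:test}
\theta_{k+1}=\begin{cases}\theta_k&\text{if }\eps(t_{k+1})\le\eps(t_k)/2,\\ 2\theta_k&\text{otherwise.}\end{cases}
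\end{equation}
In the second case we say that the epoch \emph{fails}. A value at time $t$ always means the value after all updates at $t$, and initial data carry the argument $0^-$. Ties may be broken arbitrarily.

For the analysis, define the inertial errors $\tv=R(\hv-\bm v^\calB)$ and $\tz=R(\bm z-\bm g^\calB)$, together with
\begin{gather*}
\bm p:=\theta\tz-\tv,\qquad \te:=\eps-3\nu,\\
U:=|\tv|^2+\tfrac13\te^2,\qquad V:=U+|\bm p|^2 .
\end{gather*}
Between updates, \eqref{eq:kin} and \eqref{eq:flow} give
\begin{equation}\label{eq:err}
\dot{\tv}=\tz+\bm n_a=-\dot{\bm p},\qquad \dot{\tz}=0 .
\end{equation}
The next two lemmas do not use \eqref{eq:test}. They hold for any choice of $\theta_{k+1}\in\{\theta_k,2\theta_k\}$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, the observer is defined on $\R_+$, makes finitely many corrections in bounded time, and satisfies $d(t,\tv(t))<\eps(t)$ for all $t$. A correction increases neither $U$ nor $V$. A doubling of $\theta$ preserves $U$ and multiplies $V$ by at most $6$. Almost everywhere,
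\begin{align}
\dot U&\le2\langle\tv,\tz+\bm n_a\rangle-\tfrac\gamma3\te^2+3\gamma\nu^2,\label{eq:Udot}\\
\dot V&\le\frac{3|\tv|^2-|\bm p|^2}{\theta}-\tfrac\gamma3\te^2+(2\theta+3\gamma)\nu^2.\label{eq:Vdot}
\end{align}
\end{lemma}

\begin{proof}
In a correction, $\tv^+=\tv+R\bm\sigma$ and $\bm p^+=\bm p$. Applying \eqref{eq:proj} to a point of $K$ within distance $\nu$ of $\bm v^\calB$ gives $\langle R\bm\sigma,\tv^+\rangle\le\nu|\bm\sigma|$. Hence
\[
|\tv^+|^2-|\tv|^2\le-|\bm\sigma|^2+2\nu|\bm\sigma| .
\]
Since $\eps\le|\bm\sigma|$, we also have
\[
(\te^+)^2-\te^2=2(\eps-3\nu)|\bm\sigma|+|\bm\sigma|^2\le3|\bm\sigma|^2-6\nu|\bm\sigma| .
\]
Thus $U^+\le U$ and $V^+\le V$. At a doubling, $\bm p^+=2\bm p+\tv$, so $|\bm p^+|^2\le5(|\bm p|^2+|\tv|^2)$ and $V^+\le6V$.

Between updates, the derivative of $\te^2/3$ is
\[
-\tfrac{2\gamma}3\te^2-2\gamma\nu\te\le-\tfrac\gamma3\te^2+3\gamma\nu^2,
\]
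which proves \eqref{eq:Udot}. By \eqref{eq:err} and $\tz=(\bm p+\tv)/\theta$, the derivative of $|\tv|^2+|\bm p|^2$ is
\[
\tfrac2\theta(|\tv|^2-|\bm p|^2)+2\langle\tv-\bm p,\bm n_a\rangle .
\]
The last term is at most $(|\tv|^2+|\bm p|^2)/\theta+2\theta\nu^2$, which proves \eqref{eq:Vdot}.

Along \eqref{eq:flow}, the function $r(t,\hv(t))-\eps(t)$ is upper semicontinuous. If it is negative at some instant, the later times at which it is nonnegative therefore have a first element, unless there are none. So the solution can be built one update at a time. A bounded interval $[0,t]$ meets finitely many epochs. On it, the estimates above bound $V$, and hence $\eps$, independently of the number of corrections. After $j$ corrections in this interval, $\eps\ge2^je^{-\gamma t}\eps_0$. Hence $j$ is bounded, and the solution exists on $\R_+$. Finally, $d(t,\tv(t))=r(t,\hv(t))<\eps(t)$ by construction.
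\end{proof}

The only damping of $U$ in \eqref{eq:Udot} acts on the threshold. The next lemma shows that this is enough.

\begin{lemma}\label{lem:threshold}
Let Assumption~\ref{ass} hold, and let $t\ge T\ge4\delta/\mu$. Suppose that $[t-T,t-T+\delta]$ and $[t-\delta,t]$ are $(\mu,\rho)$-exciting. Put $c_T=(1+T)e^{\gamma T}/\mu$ and $B=\rho+c_T(\eps(t)+\nu)$. Then
\begin{equation}\label{eq:obs}
|\tz(t)|\le\frac{4B}T,\qquad|\tv(t)|\le\Big(1+\frac{4\delta}{\mu T}\Big)B .
\end{equation}
Moreover, there are $\theta_*,c_*$, depending only on $T,\mu,\gamma$, such that at almost every such $t$ with $\theta(t)\ge\theta_*$,
\begin{equation}\label{eq:decay}
\dot V\le-\frac V\theta+\frac{48\rho^2}\theta+c_*\theta\nu^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q(s)=\tv(t)+(s-t)\tz(t)$. Fix $s\in[t-T,t]$, and let $L$ be the sum of $|\bm\sigma|$ over the corrections in $(s,t]$. The threshold dynamics give
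\[
\eps(s)+L\le e^{\gamma T}\eps(t).
\]
Since $\theta\ge1$, we have $|\tz(\tau)-\tz(t)|\le L$ for $\tau\in[s,t]$. Integrating \eqref{eq:err} and adding the corrections yields
\[
|\tv(s)-q(s)|\le(1+T)L+T\nu .
\]
As $d(s,\tv(s))<\eps(s)$ and $d(s,\cdot)$ is $1$-Lipschitz,
\[
d(s,q(s))\le(1+T)e^{\gamma T}\eps(t)+T\nu\le\mu(B-\rho).
\]
Take $\tau\in\{t-T,t\}$, and let $s$ range over the exciting window with endpoint $\tau$. Then $d(s,q(\tau))\le\mu(B-\rho)+\delta|\tz(t)|$, and \eqref{eq:exc} gives
\[
|q(\tau)|\le B+\delta|\tz(t)|/\mu .
\]
Adding the two cases, we obtain
\[
T|\tz(t)|=|q(t)-q(t-T)|\le2B+T|\tz(t)|/2 .
\]
This is the first bound in \eqref{eq:obs}. The second follows from $q(t)=\tv(t)$.

In particular $|\tv|\le2B\le2\rho+2c_T|\te|+8c_T\nu$. With $c_1=192c_T^2$, it follows that
\begin{equation}\label{eq:vbound}
|\tv|^2\le12\rho^2+c_1(\te^2+\nu^2).
\end{equation}
Write $3|\tv|^2-|\bm p|^2=-V+4|\tv|^2+\te^2/3$ in \eqref{eq:Vdot} and use \eqref{eq:vbound}. This gives \eqref{eq:decay} with $\theta_*=(12c_1+1)/\gamma$ and $c_*=4c_1+2+3\gamma$.
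\end{proof}

The value $\theta_*$ depends on the unknown excitation. We now show that rule \eqref{eq:test} finds an adequate time constant.

\begin{lemma}\label{lem:conv}
Let Assumption~\ref{ass} and $\Ex(\delta,\mu,\rho)$ hold, and set $N:=|\tv|+|\tz|+\eps$. There are $c,\alpha>0$, depending only on $\delta,\mu,\gamma,\theta_0$, such that every solution of \eqref{eq:flow}--\eqref{eq:test} satisfies
\begin{equation}\label{eq:iss}
N(t)\le ce^{-\alpha t}N(0^-)+c(\nu+\rho),\qquad t\ge0 .
\end{equation}
If $\nu=\rho=0$, then $\theta$ is bounded. If $\nu=0$, then $\tz\to0$ and $\limsup_{t\to\infty}|\tv|\le\rho$.
\end{lemma}

\begin{proof}
Put $\kappa=\nu+\rho$ and $T=4\delta/\mu$. The letter $C$ denotes positive constants that depend only on $\delta,\mu,\gamma,\theta_0$. The definitions and $\theta\ge1$ give
\begin{equation}\label{eq:equiv}
\sqrt V\le C\theta(N+\nu),\qquad N\le C(\sqrt V+\nu),
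\end{equation}
and \eqref{eq:obs} gives
\begin{equation}\label{eq:Neps}
N(t)\le C(\eps(t)+\kappa),\qquad t\ge T .
\end{equation}

\emph{Step 1: a level at which failure implies a small error.}
If $\theta_k>\theta_0$, an earlier epoch had length $\theta_k^2/4$. So $\theta_k>\max\{\theta_0,\theta_*,2\sqrt T\}$ implies $t_k\ge T$, and \eqref{eq:decay} holds on the whole epoch. At its end, before a possible doubling, $V\le e^{-\theta_k}V(t_k)+C\theta_k^2\kappa^2$. By \eqref{eq:equiv} and \eqref{eq:Neps},
\[
\eps(t_{k+1})\le C\theta_ke^{-\theta_k/2}\eps(t_k)+C\theta_k\kappa .
\]
Fix $\bar\theta=2^j\theta_0$ above the maximum just mentioned, so large that $C\bar\theta e^{-\bar\theta/2}\le1/4$. From now on $j$ and $\bar\theta$ are absorbed into $C$. If an epoch with $\theta_k=\bar\theta$ fails, then $\eps(t_k)/2<\eps(t_k)/4+C\kappa$. Let $t_*$ be the start of that epoch, with $t_*=\infty$ if there is none. When $t_*$ is finite, \eqref{eq:Neps} gives
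\begin{equation}\label{eq:tstar}
N(t_*)\le C\kappa .
\end{equation}
Since $\eps>0$, this is impossible for $\kappa=0$, and then $\theta\le\bar\theta$ forever.

\emph{Step 2: the bound up to $t_*$.}
Up to $t_*$ we have $\theta\le\bar\theta$, and there are at most $j$ doublings. Lemma~\ref{lem:basic} gives $\dot V\le3V+C\nu^2$. With \eqref{eq:equiv}, it follows that
\begin{equation}\label{eq:growth}
N(t)\le C(N(s)+\nu)
\end{equation}
whenever $s\le t\le t_*$ and $t-s\le T+\bar\theta^2$. The case $s=0^-$ is included.

Let $t_l$ be the first epoch start with $t_l\ge T$. Then $t_l\le\min\{t_*,T+\bar\theta^2\}$, and \eqref{eq:growth} covers $[0,t_l]$. At most $j$ epochs between $t_l$ and $t_*$ fail. For these, \eqref{eq:Neps} and \eqref{eq:growth} give $\eps(t_{k+1})\le C(\eps(t_k)+\kappa)$. Every other epoch at least halves $\eps$. Consequently
\[
\eps(t_k)\le C2^{-(k-l)}N(0^-)+C\kappa,\qquad t_l\le t_k\le t_* .
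\]
These epochs last at most $\bar\theta^2$. Applying \eqref{eq:Neps} and \eqref{eq:growth} once more proves \eqref{eq:iss} up to $t_*$, with $\alpha=(\ln2)/\bar\theta^2$.

\emph{Step 3: the bound after $t_*$.}
Let $W=V/\theta^2$. By \eqref{eq:decay}, $\dot W\le(-W+C\kappa^2)/\theta$. Corrections do not increase $W$, and a doubling multiplies it by at most $3/2$. Thus $W\le W(t_k)+C\kappa^2$ within an epoch, and
\[
W(t_{k+1})\le\tfrac32e^{-1}W(t_k)+C\kappa^2 .
\]
Since $3/(2e)<1$, \eqref{eq:equiv} and \eqref{eq:tstar} imply $|\tz|^2\le2W\le C\kappa^2$ for all $t\ge t_*$. Next, \eqref{eq:vbound} gives $U\le C(\te^2+\kappa^2)$. So \eqref{eq:Udot} becomes
\[
\dot U\le-U/C+C\kappa\sqrt U+C\kappa^2 .
\]
The right side is negative when $U$ exceeds a fixed multiple of $\kappa^2$. No update increases $U$, and $U(t_*)\le C\kappa^2$. Hence $U\le C\kappa^2$ after $t_*$, which completes the proof of \eqref{eq:iss}.

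\emph{Step 4: the limit for $\nu=0$.}
Suppose first that $\theta$ is eventually constant. Then $\eps(t_k)\to0$. On each epoch $\eps(t)\le e^{\gamma\theta_k^2}\eps(t_{k+1})$, so $\eps\to0$. Letting $t\to\infty$ and then $T\to\infty$ in \eqref{eq:obs} proves both claims.

Otherwise $\theta\to\infty$. For large $k$, \eqref{eq:decay} gives $V\le V(t_k)+48\rho^2$ on the epoch, and
\[
V(t_{k+1})\le6e^{-\theta_k}V(t_k)+288\rho^2 .
\]
So $V$ is bounded and $\tz=(\bm p+\tv)/\theta\to0$. Then \eqref{eq:Udot} gives $\dot U\le o(1)-\gamma\eps^2/3$. Let $\rho'>\rho$, and choose $T$ so large that $\rho'':=(1+4\delta/(\mu T))\rho<\rho'$. By \eqref{eq:obs}, $\sqrt U\le\rho''+(2c_T+1)\eps$ for $t\ge T$. Thus $\eps$ is bounded away from zero wherever $\sqrt U\ge\rho'$, and for large $t$ the derivative $\dot U$ is there below a fixed negative number. Since no update increases $U$, eventually $|\tv|\le\sqrt U\le\rho'$.
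\end{proof}

\subsection{Attitude estimation on $\SO(3)$}
Take $k_m>0$ if a magnetometer is used and $k_m=0$ otherwise. Let $\calG=\{I_3\}$ in the first case and $\calG=\{G\in\SO(3):G\bm g=\bm g\}$ in the second. The attitude error and its size are
\[
\tilde R:=\hat RR^\top,\qquad D:=\min_{G\in\calG}\angle(\tilde R,G).
\]
At each integer time $j\geq0$, let $\mathcal A_j$ be the set of minimizers over $\SO(3)$ of Wahba's cost \cite{wahba}
\[
Q\mapsto|Q\bm z(j)-\bm g|^2+k_m|Q\bm m^\calB(j)-\bm m|^2 .
\]
This set is nonempty and compact, even if $\bm z(j)=0$. Choose $Q_j\in\mathcal A_j$ nearest to $\hat R(j)$, and $\bm\phi_j\in\R^3$ with $|\bm\phi_j|\le\pi$ and $\exp(\bm\phi_j^\times)\hat R(j)=Q_j$. For any gain $k_R\in(0,1]$, set
\begin{equation}\label{eq:att}
\dot{\hat R}=\hat R\bm\omega^\times+k_R\bm\phi_j^\times\hat R,\qquad t\in[j,j+1).
\end{equation}
The estimate $\hat R(t)$ is continuous and stays in $\SO(3)$.

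\begin{theorem}\label{thm:main}
Consider the cascade \eqref{eq:flow}--\eqref{eq:test}, \eqref{eq:att}, under Assumption~\ref{ass} and $\Ex(\delta,\mu,\rho)$. There are $c,\alpha>0$, depending only on $\delta,\mu,\gamma,\theta_0,k_R,k_m,\bm g,\bm m$, such that the following hold for all initial estimates in $\R^6\times\SO(3)$ and all $\eps_0>0$.
\begin{itemize}
\item[(1)] The quantity $X:=|\tv|+|\tz|+D+\eps$ satisfies
\[
X(t)\le ce^{-\alpha t}X(0^-)+c(\nu+\rho),\qquad t\ge0 .
\]
\item[(2)] If $\nu=\rho=0$, then $X$ converges to zero globally and exponentially, and $\tilde R$ converges exponentially to a constant element of $\calG$. This limit is $I_3$ with a magnetometer, and a yaw rotation without one.
\item[(3)] If $\nu=0$, then $\tz\to0$, $D\to0$ and $\limsup_{t\to\infty}|\tv|\le\rho^\star$. In particular, all three errors tend to zero if $\rho^\star=0$.
\end{itemize}
\end{theorem}

\begin{proof}
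We first bound $D$ in terms of $\tz$, with constants $C$ depending only on $k_m,\bm g,\bm m$. Fix $j$, take $Q\in\mathcal A_j$, and put $P=QR(j)^\top$. The cost at $R(j)$ is $|\tz(j)|^2$, and $Q\bm z(j)=P(\bm g+\tz(j))$. Hence
\[
|P\bm g-\bm g|\le2|\tz(j)|,\qquad\sqrt{k_m}\,|P\bm m-\bm m|\le|\tz(j)| .
\]
It follows that $P$ is within distance $C|\tz(j)|$ of some $G_0\in\calG$. For $k_m=0$, compose $P$ with a smallest rotation that takes $P\bm g$ to $\bm g$. For $k_m>0$, evaluate $P-I_3$ on the basis $\bm g,\bm m,\bm g\times\bm m$.

The set $\mathcal A_jR(j)^\top$ is invariant under left multiplication by $\calG$. Every $G\in\calG$ is therefore within $C|\tz(j)|$ of the element $GG_0^{-1}P$ of this set. By the choice of $Q_j$,
\begin{equation}\label{eq:phi}
|\bm\phi_j|\le D(j)+C|\tz(j)| .
\end{equation}
On $[j,j+1)$ we have $\dot{\tilde R}=k_R\bm\phi_j^\times\tilde R$. For $\tau\in[0,1]$, the distance from $\tilde R(j+\tau)$ to $Q_jR(j)^\top$ is thus $(1-\tau k_R)|\bm\phi_j|$, and
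\begin{equation}\label{eq:D}
D(j+\tau)\le(1-\tau k_R)D(j)+2C|\tz(j)| .
\end{equation}

Proof of item (1). For $\tau=1$, \eqref{eq:D} is a linear recursion with factor $1-k_R<1$, whose input is bounded by \eqref{eq:iss}. Summing it and decreasing $\alpha$ if necessary bounds $D$ at integer times. Then \eqref{eq:D} covers the times in between.

Proof of item (2). The first claim is item (1) with $\nu+\rho=0$. By \eqref{eq:phi}, $\dot{\tilde R}$ decays exponentially, so $\tilde R$ converges exponentially. Its limit lies in $\calG$ because $D\to0$.

Proof of item (3). Apply the last claim of Lemma~\ref{lem:conv} to every triple for which $\Ex$ holds, and take the infimum over $\rho$. Since $\tz\to0$, \eqref{eq:D} gives $D\to0$.
\end{proof}

\begin{remark}
As in \cite{source}, position can be obtained from $\dot{\hat{\bm\xi}}^\calB=-\bm\omega^\times\hat{\bm\xi}^\calB+\hv$. The derivative of $R\hat{\bm\xi}^\calB-\bm\xi$ is $\tv$. In the setting of item (2), this position error converges exponentially to a constant.
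\end{remark}

\subsection{Necessity of the excitation condition}
Let the readings be exact for a motion $(R,\bm v)$. For $\nu>0$, let $\mathcal V_\nu$ be the set of velocities $\bm v+\bm w$, with $\bm w$ locally absolutely continuous, such that
\[
\bm w(0)=0,\qquad|\dot{\bm w}|\le\nu\ \text{a.e.},\qquad d(t,\bm w(t))\le\nu\ \ \forall t .
\]
With the attitude $R$, each of them satisfies \eqref{eq:kin} and Assumption~\ref{ass} for the same readings and the same initial state. Let $\mathcal V_\nu^0\subset\mathcal V_\nu$ contain those whose sensor errors $|\dot{\bm w}(t)|$ and $d(t,\bm w(t))$ also tend to zero. By an \emph{estimator} we mean any rule, causal or not, that maps the initial state and the readings $(\bm\omega,\bm a,\calK,\bm m^\calB)$ to a velocity estimate. It returns the same signal for all members of $\mathcal V_\nu$.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold for $(R,\bm v)$ with exact readings.
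\begin{itemize}
\item[(1)] Condition $\Ex(\delta,\mu,0)$ holds for some $\delta,\mu$ if and only if there is $c>0$ with the following property: for every $\nu>0$, some estimator has velocity error at most $c\nu$ at all times on all of $\mathcal V_\nu$. In that case the proposed observer, started at the true state with $\eps_0=\nu$, is such an estimator for a suitable $c$.
\item[(2)] For every $\nu>0$, the supremum over $\mathcal V_\nu^0$ of the limit superior of the velocity error is at least $\rho^\star/2$ for every estimator. It is at most $2\rho^\star$ for the proposed observer, from any initialization.
\end{itemize}
\end{theorem}

\begin{proof}
If $\Ex(\delta,\mu,\rho)$ holds, then for every $\bm v+\bm w\in\mathcal V_\nu$,
\[
\mu(|\bm w(t)|-\rho)\le\sup_{s\in[t,t+\delta]}d(s,\bm w(s))+\int_t^{t+\delta}|\dot{\bm w}| .
\]
So $|\bm w|\le(1+\delta)\nu/\mu$ when $\rho=0$, and $\limsup|\bm w|\le\rho^\star$ on $\mathcal V^0_\nu$. Apply Theorem~\ref{thm:main} to the motion $\bm v$, for which the readings are exact. The triangle inequality gives both upper bounds.

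For the lower bounds, call a \emph{tent with peak $w$} on an interval the continuous function that is zero at and outside the endpoints, equals $w$ at the midpoint, and is affine on each half.

Proof of item (1). Suppose that $\Ex(\delta,\mu,0)$ always fails. Given $c$, take $\mu<\min\{1,1/(2c)\}$ and $\delta=2/\mu$. There are $w\ne0$ and a window of length $\delta$ on which $d(\cdot,w)<\mu|w|=:\nu$. By \eqref{eq:convex}, adding to $\bm v$ the tent with peak $w$ on this window gives a member of $\mathcal V_\nu$. At the midpoint it differs from $\bm v\in\mathcal V_\nu$ by $\nu/\mu>2c\nu$. No estimate is within $c\nu$ of both.

Proof of item (2). Let $0<\rho<\rho^\star$ and let $j\ge\max\{1,\rho/\nu\}$ be an integer. There are arbitrarily long intervals that are not $(1/j,\rho)$-exciting. Their final parts provide arbitrarily late windows of length $2j$ with the same property. On such a window $d(\cdot,w)<(|w|-\rho)/j$ for some $w$, which forces $|w|>\rho$. By \eqref{eq:convex}, the tent with peak $\rho w/|w|$ has slope and residual at most $\rho/j$. Choose such a window for each $j$, each after the previous one, and add the tents. This gives a member of $\mathcal V^0_\nu$ with $\limsup|\bm w|=\rho$. Every estimator has asymptotic error at least $\rho/2$ on it or on $\bm v$. Now let $\rho\uparrow\rho^\star$.
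\end{proof}

\begin{remark}
Theorem~\ref{thm:sharp} concerns estimators that tolerate sensor errors and use the stated readings. It does not exclude noise-free identification from a finite burst of excitation, or the use of further information from tracked features, as in \cite{yi}.
\end{remark}

\section{Velocity constraints from optical flow}\label{sec:flow}
Throughout this section and the next, the readings are exact.

\subsection{Directions, flow vectors and normal-flow signs}
A static point with body coordinates $Y\neq0$ has bearing $\bm b=Y/|Y|$. Its flow, with the rotation removed, is (see \cite{followup})
\[
\bm f:=\dot{\bm b}+\bm\omega^\times\bm b=-\pi_{\bm b}\bm v^\calB/|Y| .
\]
The range $|Y|$ is unknown but positive. Each of the following readings therefore determines $\bm y=M\bm v^\calB/|M\bm v^\calB|$ for a known orthogonal projector $M$, with the convention $\bm y=0$ if $M\bm v^\calB=0$.
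\begin{itemize}
\item The \emph{velocity direction} of \cite{source} corresponds to $M=I_3$.
\item A \emph{flow vector}, as in \cite{abi,followup}, corresponds to $M=\pi_{\bm b}$.
\item The \emph{normal-flow sign} at an edge with unit normal $\bm h\perp\bm b$ corresponds to $M=\bm h\bm h^\top$. Indeed, $\bm h^\top\bm f=-\bm h^\top\bm v^\calB/|Y|$.
\end{itemize}
The associated set and its projection are
\begin{align*}
K&=\{u:Mu\in\R_+\bm y\},\\
\Pi_Ku&=u-Mu+\max\{\bm y^\top u,0\}\,\bm y .
\end{align*}
We suppose that each reading is available on a closed set of times on which $M$ is continuous, and that finitely many such sets meet any bounded interval. Isolated frames are included. Then Assumption~\ref{ass} holds. To see this, note that $\bm v^\calB\in K$ and that
\[
\dist(u,K)=\inf_{\lambda\ge0}|M(u-\lambda\bm v^\calB)|
\]
is an infimum of continuous functions of time. Its extension by zero outside a closed set remains upper semicontinuous.

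\begin{proposition}\label{prop:camera}
\begin{itemize}
\item[(1)] Let the velocity direction be the only reading, available at all times. Then \eqref{eq:PE} implies $\Ex(\bar\delta,\sqrt{\bar\mu},0)$. Moreover, the following are equivalent: (a) for some $\delta,\beta>0$, every window of length $\delta$ contains a zero of $\bm v$ or two velocities at an angle of at least $\beta$; (b) $\Ex(\delta,\mu,0)$ holds for some $\delta,\mu$; (c) $\rho^\star<\infty$.
\item[(2)] Let $n$ flow vectors with $|\bm f_i|\le\bar f$ be read at all times, and put $\bm c_i=R(\bm b_i\times\bm f_i)$. The condition of \cite{followup},
\begin{equation}\label{eq:PE2}
\frac1{\bar\delta}\int_t^{t+\bar\delta}\sum_{i=1}^n\bm c_i\bm c_i^\top ds\ge\bar\mu I_3\quad\forall t\ge0,
\end{equation}
implies $\Ex(\bar\delta,\sqrt{\bar\mu/n}/\bar f,0)$.
\item[(3)] Let normal-flow signs be read. Suppose that every window of length $\delta$ contains three zero readings whose inertial normals $R\bm h$ form a matrix with least singular value at least $\beta>0$. Then $\Ex(\delta,\beta/\sqrt3,0)$ holds.
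\end{itemize}
\end{proposition}

\begin{proof}
Proof of item (1). Here $d(s,w)=\dist(\bm v(s)+w,\R_+\bm v(s))$. This equals $|w|$ if $\bm v(s)=0$, and is at least $|\pi_{\bm v(s)}w|$ otherwise. The first claim follows.

Assume (a), with $\beta\le\pi/2$ without loss of generality. By continuity, a window with no zero of $\bm v$ contains two velocities at angle exactly $\beta$. Any $w\ne0$ makes an angle of at least $\beta/2$ with one of the two lines they span. So (b) holds with $\mu=\sin(\beta/2)$. Clearly (b) implies (c).

Now assume $\Ex(\delta,\mu,\rho)$, and suppose that (a) fails for this $\delta$ and $\beta=\mu/2$. On some window, $\bm\eta=\bm v/|\bm v|$ is defined and stays within $\mu/2$ of a unit vector $u$. Comparing $\bm v+\lambda u$ with $(|\bm v|+\lambda)\bm\eta$ gives $d(s,\lambda u)\le\lambda\mu/2$ there. This contradicts \eqref{eq:exc} for $\lambda>2\rho$.

Proof of item (2). The $i$th set lies in $(\bm b_i\times\bm f_i)^\perp$, so $|\bm c_i^\top w|\le\bar f\,d(s,w)$. Square, sum over $i$ and integrate.

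Proof of item (3). A zero reading gives $K=\bm h^\perp$, and hence $d(s,w)\ge|(R\bm h)^\top w|$. One of the three values is at least $\beta|w|/\sqrt3$.
\end{proof}

By items (1) and (2), Theorem~\ref{thm:main} gives global exponential convergence under the hypotheses of either \cite[Theorem~1]{source} or \cite[Theorem~1]{followup}. Item (3) applies to continuously observed edges, which produce a zero reading at every change of sign.

\subsection{Convergence from isolated one-bit readings}
If edges are seen only at isolated instants, zero readings need never occur. The velocity then lies in the interior of every reported set. The next result shows that the motion hypotheses of \cite{source} still suffice. Its uniform distribution of edge normals models an omnidirectional camera in an isotropic scene.

\begin{theorem}\label{thm:bits}
Fix a motion with $\bm n_a=0$ whose velocity is bounded and satisfies \eqref{eq:PE}. Let the camera report only the sign of $\bm h^\top\bm v^\calB(s)$ at the points $(s,\bm h)$ of a Poisson process on $\R_+\times\mathrm S^2$ with any constant positive intensity, the points themselves being known. Replace \eqref{eq:test} by $\theta_{k+1}=2\theta_k$. Then, with probability one, $\tv\to0$, $\tz\to0$ and $D\to0$ for every initial condition.
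\end{theorem}

\begin{proof}
Fix $\rho>0$. Put $\bar v=\sup|\bm v|$, $\beta=\rho\sqrt{\bar\mu/2}$ and $\mu=\beta/(4\rho)$.

\emph{Step 1: long intervals are likely to be exciting.}
Let $|w|=\rho$. By \eqref{eq:PE} and $|\pi_{\bm v}w|\le\rho$, the times $s$ with $|\pi_{\bm v(s)}w|\ge\beta$ have measure at least $\bar\mu\bar\delta/2$ in each window of length $\bar\delta$. At such a time, let $u=\pi_{\bm v}w/|\pi_{\bm v}w|$ and consider the normals with
\[
|R\bm h-u|\le\frac{\beta}{2(\bar v+\rho)},\qquad(R\bm h)^\top\bm v<0 .
\]
Since $u\perp\bm v$, they form half of a spherical cap of fixed area. A reading with such a normal reports $K=\{x:\bm h^\top x\le0\}$, so
\[
d(s,w)\ge(R\bm h)^\top(\bm v+w)\ge u^\top w-\beta/2\ge\beta/2 .
\]
The probability that an interval of length $\ell$ contains no such reading tends to zero as $\ell\to\infty$, uniformly in its location. Apply this to a finite $\beta/4$-net of the sphere $|w|=\rho$. For some $\ell$, each interval $J$ of length $\ell$ satisfies, with probability at least $39/40$,
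\[
\sup_{s\in J}d(s,w)\ge\beta/4=\mu\rho\quad\text{for all }|w|=\rho .
\]
By \eqref{eq:convex}, the supremum is then at least $\mu|w|$ for all $|w|\ge\rho$. So $J$ is $(\mu,\rho)$-exciting.

\emph{Step 2: Lemma~\ref{lem:threshold} applies most of the time.}
The events that the cells $J_i=[i\ell,(i+1)\ell]$ are $(\mu,\rho)$-exciting are independent. Set $\delta=2\ell$ and $T=n\ell$, with an integer $n\ge8/\mu$. Call $t\in[i\ell,(i+1)\ell)$ \emph{good} if $i\ge n$ and both $J_{i-1}$ and $J_{i-n+1}$ are exciting, and \emph{bad} otherwise. These two cells lie in $[t-\delta,t]$ and $[t-T,t-T+\delta]$, respectively. Hence Lemma~\ref{lem:threshold} applies at good times.

Divide the $k$th epoch into $\theta_k$ blocks of length $\theta_k$, and let $k$ be large. The bad times in a block are determined by at most $\theta_k/\ell+n+2$ cells. Each non-exciting cell causes bad times of measure at most $2\ell$. By Hoeffding's inequality, the probability that more than $\theta_k/(16\ell)$ of these cells are non-exciting is at most $e^{-c\theta_k}$, with $c>0$ independent of the block and of $k$. Since $\sum_k\theta_ke^{-c\theta_k}<\infty$, the Borel--Cantelli lemma applies. Almost surely, in all sufficiently late blocks, at most one eighth of the time is bad. This event does not depend on the initial estimates.

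\emph{Step 3: convergence.}
Consider a block of this kind with $\theta\ge\theta_*$. At good times, $\dot V\le(-V+48\rho^2)/\theta$ by \eqref{eq:decay}. At bad times, $\dot V\le3V/\theta$ by \eqref{eq:Vdot}. The coefficient of $V$ integrates to at most $3/8-7/8=-1/2$ over the block, and to at most $3/8$ over any subinterval. If $V_0$ is the value at the start of the block, then $V\le2V_0+96\rho^2$ throughout it. At its end, before a possible doubling, $V\le e^{-1/2}V_0+96\rho^2$. Iterating over an epoch gives
\[
V(t_{k+1})\le6e^{-\theta_k/2}V(t_k)+\frac{576\rho^2}{1-e^{-1/2}} .
\]
These three bounds imply $\limsup V\le C_0\rho^2$ with an absolute constant $C_0$. Intersecting the events for $\rho=1,\frac12,\frac13,\dots$ shows that $V\to0$ almost surely. Hence $\tv\to0$ and $\tz\to0$, and \eqref{eq:D} gives $D\to0$.
\end{proof}

\section{Analytical examples}\label{sec:examples}
\subsection{Motion without persistent excitation}
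Let $\bm v(t)=(\sin t)\,u$ for a fixed unit vector $u$, so that the vehicle moves back and forth along a line. Conditions \eqref{eq:PE} and \eqref{eq:PE2} both fail, because $\pi_{\bm v}u=0$ and $\bm c_i^\top u=0$. With the velocity direction, the stops give $\Ex(\pi,1,0)$. With flow vectors, the $i$th set at a stop is the line $\R\bm b_i$. Two lines of sight at an angle of at least $\beta\in(0,\pi/2]$ at every stop then give $\Ex(\pi,\sin(\beta/2),0)$. In both cases the cascade converges globally and exponentially.

Exact stops are not essential. Let $\bm v(t)=(\sin t)\,u+e^{-t}u'$, with $u'\perp u$ a unit vector. This velocity never vanishes. The window averages of
\[
u^\top\pi_{\bm v}u=\frac{e^{-2t}}{\sin^2t+e^{-2t}}
\]
tend to zero, so \eqref{eq:PE} fails. Comparing instants with $\sin t=0$ and $|\sin t|=1$ shows that condition (a) of Proposition~\ref{prop:camera} holds with $\delta=\pi$ and $\beta=\pi/4$.

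\subsection{One bit per frame}
Let $R=I_3$ and $\bm v(t)=(\cos t)(1,1,1)^\top$. At each integer time $k$ the camera reports one sign, with $\bm h$ cycling through the three coordinate axes. Since $\cos k\ne0$, every reading is a strict inequality.

Fix $\eta>0$. Rotation of the circle by $3$ radians is irrational, so its orbits visit each open arc with bounded gaps. Every sufficiently long window therefore contains, for each axis, frames with $\cos k\in(0,\eta)$ and with $\cos k\in(-\eta,0)$. Given $w\neq0$, choose its largest coordinate $w_i$ in absolute value, and a frame for that axis at which $\cos k$ has the opposite sign. There
\[
d(k,w)\ge|w_i|-\eta\ge(|w|-\sqrt3\,\eta)/\sqrt3 .
\]
Thus $\rho^\star=0$. By item (3) of Theorem~\ref{thm:main}, the velocity, gravity and attitude errors $\tv,\tz,D$ tend to zero from every initial condition.

\section{Conclusions}\label{sec:conclusion}
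Projections triggered by a dynamic threshold can replace the Riccati correction in optical flow-based VIO. With exact readings, the resulting cascade converges globally and exponentially under $\Ex(\delta,\mu,0)$. This condition is strictly weaker than persistent excitation, and it characterizes the readings from which velocity can be estimated with an error linear in the sensor errors. For bounded, persistently exciting motion, a scheduled version converges almost surely from uniformly oriented Poisson sign readings.

The analysis assumes an exact gyroscope and, when one is used, an exact magnetometer. It does not estimate biases or reject gross outliers. Under persistent noise $\theta$ may grow without bound, which Theorem~\ref{thm:main} allows but which would matter if the gyroscope drifted. The constants in the proofs are conservative, no rate is proved in Theorem~\ref{thm:bits}, and no simulations are reported. Gyroscope errors, corrupted signs and tests on image data are the natural next steps.

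\end{document}
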